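# How Much Can Chance Observations Save in Empirical Game-Theoretic Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical game-theoretic analysis (EGTA) estimates the payoffs of a game by simulating its strategy profiles. The tree-exploiting variant of Konicki, Chakraborty, and Wellman (TE-EGTA) also records the chance outcomes of each run. We determine, up to an absolute constant, the largest saving these observations can bring. We count the runs needed to estimate one player's payoffs uniformly over a restricted set of pure profiles, assuming a known tree, bounded utilities, unit Gaussian noise, and error tending to zero. If every leaf has chance probability at least $1/K$, the largest saving over the best payoff-only procedure is a factor $\Theta(K^{3/2}\sqrt{\log K})$. More generally, suppose a run is reported up to a fixed cut of the tree, and each leaf has chance probability at least $1/B$ from the cut. Then the largest saving from reporting the rest is $\Theta(B\sqrt{K\log K})$. The upper bound covers adaptive procedures and is independent of the numbers of players and strategies. TE-EGTA itself attains it on an explicit game. A many-player game attains it within a factor $\log K$ with all pure profiles allowed.

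## 1 Introduction

*Empirical game-theoretic analysis* builds a model of a game from the output of a simulator [16]. Its normal-form version, NF-EGTA, averages the payoff samples of each profile separately. Konicki, Chakraborty, and Wellman [10] proposed TE-EGTA, which estimates the leaf utilities and chance probabilities of a game tree instead. In their experiments, modeling even one stochastic event reduces the error substantially, and further events reduce it more.

TE-EGTA changes two things at once. It shares parameters among profiles, and it reads chance outcomes from the simulator. Sharing does not require the extra observations, because expected payoffs are linear in parameters that can be fitted by regression. We ask how much the observations themselves can contribute, under any future improvement of the estimator or the sampling rule.

For a chance event with $K$ equally likely outcomes, a natural guess is a factor of $K$ in the number of runs. Without the observation, a utility's signal is diluted by $K$, which costs $K^2$. With it, only one run in $K$ is relevant, which costs $K$. A union bound leaves room for a saving of $K^2$. We show that the worst-case saving is

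$$\Theta\big(K^{3/2}\sqrt{\log K}\big).$$

All our results concern one player's payoffs, pure profiles, a known model tree, utilities in $[-1,1]$, unit Gaussian noise, and sufficiently small target error. Let $1/K$ be the smallest chance probability of a leaf. Let $1/B$ be the smallest conditional probability of a leaf given a partial report, as defined in §2.2.

- Completing the report saves at most a factor $O(B\sqrt{K\log 2K})$ in any game (Theorem 1). For bounded $K$, a payoff-only procedure therefore matches every tree-exploiting procedure within a constant.
- The bound is tight for every integer $B\ge2$ and every large multiple $K$ of $B$ (Theorem 2). In particular, one additional fair coin can be worth a factor of order $\sqrt{K\log K}$.
- With all pure profiles allowed, $n$-player games can have a saving of $\Omega(Bn/\log K)$, for odd $n$ up to $\sqrt{K\log K}$ (Theorem 3).

*Outline.* §2 gives the model and earlier work. §3 expresses simulation cost as a Gaussian width. §4 states the main results, and §5 describes the extremal games. §6 concludes. The proofs are in the appendix.

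## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only. The threshold in "sufficiently small $\varepsilon$" may depend on the game.

### 2.1 Extensive-Form Games

Sample bounds for learning equilibria from observed play are known for black-box and imperfect-information games [3, 6, 17]. Our target is the payoff of every profile in a given set.

**Tree structure.** Fix a finite game tree with perfect recall. This is the analyst's model, which may coarsen a larger game. Let $\hat\Sigma$ be a product of restricted sets of pure strategies, and let $T$ be the set of leaves its profiles can reach. For $t\in T$, let $r(t)>0$ be the product of the chance probabilities on the path to $t$. Write

$$r(L)=\sum_{t\in L}r(t),\qquad \Lambda=r(T),\qquad K=1/\min_t r(t).$$

**Strategies and payoffs.** We identify a profile with the set $S\subseteq T$ of leaves consistent with it, so $r(S)=1$. Let $\mathcal S$ be the family of these sets, and let $x_S$ be the indicator vector of $S$. Fix one player, with unknown utilities $u\in[-1,1]^T$. That player's payoff is

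$$U(S)=\langle x_S,\theta\rangle,\qquad \theta_t=r(t)u(t).$$

**Running example.** In $\mathrm{Game}_1$ of [10], Player 1 acts, a binary chance event follows, and Player 2 acts after seeing only that event. We take $a\ge2$ actions per information set and chance probabilities in $[1/3,2/3]$. Then $|\mathcal S|=a^3$, $\Lambda=a^2$, and $K\le3$.

### 2.2 Empirical Game-Theoretic Analysis

Uniform approximation is a standard accuracy criterion in EGTA [2, 4], and it is the one used in [10]. Later work on tree exploitation [11] addresses policy abstraction and equilibrium refinement. We know of no earlier determination of the largest saving from chance observations.

The closest analogue is the *price of bandit information* of Dani, Hayes, and Kakade [5], which Shamir [15] showed can exceed its conjectured value. That price compares one scalar with a whole loss vector. Here both procedures receive one payoff per run, and they differ only in what they learn about where it came from.

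**Reports.** A *report* $R$ is a partition of $T$ into blocks $\alpha$, with numbers $p_\alpha>0$ such that

$$r(S\cap\alpha)\in\{0,p_\alpha\}\quad\text{for all }S\in\mathcal S .$$

The main example comes from a *cut*, a set of nodes that meets each root-to-leaf path once. The blocks are the sets of leaves below the cut nodes, and $p_\alpha$ is the chance probability of the node. Cuts describe simulators that reveal only the first few stochastic events, as in the experiments of [10]. Define

$$B=\max_\alpha\max_{t\in\alpha}\ p_\alpha/r(t)\ \le K.$$

The *full report* $F$ has singleton blocks and $B=1$. The *payoff-only report* has one block and $B=K$.

**Simulation cost.** A run of $S$ draws $t\in S$ with probability $r(t)$. It returns the block containing $t$ and the payoff $Y=u(t)+g$, where $g$ is independent standard normal noise. A procedure may choose profiles adaptively, and it may know $r$. Let $N_R(\varepsilon)$ be the least number of runs with which some procedure guarantees

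$$\Pr\Big(\max_{S\in\mathcal S}|\hat U(S)-U(S)|\le\varepsilon\Big)\ge\tfrac34\quad\text{for all }u .$$

Our upper bounds extend to all $n$ players at an extra factor $O(\log 2n)$, by taking medians of independent repetitions.

## 3 Game Model Estimation from Partial Reports

A *design* is a distribution $\nu$ on $\mathcal S$ with full support. Write $x_{S,\alpha}$ for the indicator of $S\cap\alpha$, and set

$$M_R(\nu)=\sum_S\nu_S\sum_\alpha \frac{x_{S,\alpha}x_{S,\alpha}^\top}{p_\alpha}.$$

Its range is $V=\operatorname{span}\{x_{S,\alpha}\}$, which contains every $x_S$. Let $X$ be a centered Gaussian vector whose covariance is the pseudoinverse $M_R(\nu)^\dagger$. For $y\in V$,

$$\operatorname{Var}\langle y,X\rangle=\sup_{\phi}\frac{\langle y,\phi\rangle^2}{\phi^\top M_R(\nu)\phi},\tag{1}$$

with $0/0=0$. Define

$$Z_S=\langle x_S,X\rangle,\qquad w_R(\nu)=\mathbb E\max_S|Z_S|,\qquad w_R=\inf_\nu w_R(\nu).$$

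**Proposition 1.** *For sufficiently small $\varepsilon$, $N_R(\varepsilon)\asymp w_R^2/\varepsilon^2$. The upper bound can be achieved without knowing $r$.*

This is a tool, proved by established methods. Designs that minimize Gaussian width come from Katz-Samuels et al. [8]. Maiti, Xu, and Jamieson [13] use a Gaussian prior to prove a width lower bound for nonadaptive best-arm identification. The treatment of adaptivity through Gaussian posteriors is classical [14].

For the full report, let $\mu(t)=\sum_{S\ni t}\nu_S$. Then $M_F(\nu)=\operatorname{diag}(\mu/r)$, so

$$Z_S=\sum_{t\in S}\sqrt{r(t)/\mu(t)}\;g_t,\qquad \sum_t r(t)\mu(t)=1,\tag{2}$$

with independent standard normals $g_t$.

TE-EGTA estimates each leaf utility and chance probability by its pooled sample average and substitutes these into $U$. The next proposition is a uniform analogue of the single-policy variance bound for trees in [7]. With Proposition 1, it shows that TE-EGTA is optimal up to a constant once its design is well chosen.

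**Proposition 2.** *Draw $N$ profiles independently from $\nu$. For all sufficiently large $N$ and all $u$, the error of TE-EGTA is at most $8w_F(\nu)/\sqrt N$ with probability at least $3/4$. The same holds when every profile in $\hat\Sigma$ is run $m$ times, where $N=m|\hat\Sigma|$ and $\nu$ is the resulting design.*

Theorem 1 of [10] improves an error bound by a factor $\sqrt c$, where $c$ counts the profiles sharing the first edge of a path. By (2), the relevant counts are those of profiles sharing each *leaf*. The distinction matters: if Player 1 has one action and Player 2 then chooses among $c$ leaves, all profiles share their first edge and no payoff samples are pooled. We do not use that theorem.

## 4 Limits on Payoff Estimation Improvement: Theoretical Results

**Theorem 1.** *For every tree, restricted set, and report $R$ as in §2, and all sufficiently small $\varepsilon$,*

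$$N_R(\varepsilon)\lesssim B\sqrt{K\log 2K}\;N_F(\varepsilon).$$

A single optimal design and a union bound would give a factor $O(BK)$. Our proof groups the leaves by how often a full-report design covers them. A small full-report width limits the number of ways profiles can differ on rarely covered leaves. Differences on frequently covered leaves may be more numerous, but they span few dimensions. We chain over these levels, using a separate design for each.

In the running example, NF-EGTA needs order $a^3\log a/\varepsilon^2$ runs. Lemmas 1 and 2 in the appendix give order $a^2\log a/\varepsilon^2$ for both the full and the payoff-only report. The entire factor $a$ is thus available without seeing the chance event.

**Theorem 2.** *Let $A\ge1$ and $B\ge2$ be integers, with $K=AB$ larger than an absolute constant. There is a game with one moving player, a restricted set, and a cut $R$ with parameters $K,B$ such that, for sufficiently small $\varepsilon$:*

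1. *TE-EGTA, running all profiles equally often, reaches error $\varepsilon$ with probability at least $3/4$ using $\lesssim\varepsilon^{-2}$ runs in total.*
2. $N_R(\varepsilon)\gtrsim B\sqrt{K\log K}\;\varepsilon^{-2}$.

The restricted set in Theorem 2 is not closed under recombining actions across information sets, whereas the tree-exploiting PSRO of [10] does recombine them. With many players, such closure costs at most a logarithmic factor.

**Theorem 3.** *Let $A,B,K$ be as in Theorem 2, and let $n$ be odd with $3\le n\le\sqrt{K\log K}$. There is an $n$-player game with perfect recall, with $\hat\Sigma$ containing all pure profiles, and a cut $R$ with parameters $K,B$ such that, for sufficiently small $\varepsilon$,*

$$N_R(\varepsilon)\gtrsim \frac{Bn}{\log K}\,N_F(\varepsilon).$$

## 5 Extremal Games

Both games start with two uniform chance moves. The first has $A$ outcomes and is reported. The second has $B$ outcomes and is withheld. We call the $K$ joint outcomes *events*. Thus $r(t)=1/K$ and $p_\alpha=1/A$. Form $P=A\lfloor B/2\rfloor\ge K/3$ disjoint ordered *pairs* of events, with both events of a pair in the same block.

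### 5.1 A Restricted Strategy Set

One player sees the event and chooses action 0 or 1. Put

$$d=\lfloor\sqrt{K/\log K}\rfloor,\qquad k=\lfloor P/(2d)\rfloor,$$

so that $dk\asymp K$ and $\log k\asymp\log K$. Arrange $2dk$ pairs in two *sides*, each with $d$ groups of $k$ pairs.

A strategy in $\hat\Sigma$ selects a side and one pair from each group on that side. It plays 1 at the first event of each selected pair and at both events of every pair on the other side. It plays 0 everywhere else.

Every reachable leaf belongs to at least a quarter of these strategies, which makes the full report very effective. A given pair's two events receive different actions only when that pair is selected. Without the second chance outcome, their utilities are therefore hard to separate.

### 5.2 An Unrestricted Many-Player Game

Write $n=2d+1$ and $s=\lfloor P/d\rfloor$, so that $ds\asymp K$. Label $ds$ pairs as $\big((b,2i-1),(b,2i)\big)$ for $b\in[s]$ and $i\in[d]$. Unlabeled events end the game at once. After event $(b,j)$, play proceeds as follows.

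1. In each of rounds $1,\dots,b-1$, players $1,\dots,2d$ in turn choose *stop* or *continue*. Any stop ends the game.
2. In round $b$, only player $j$ makes this choice.
3. If nobody has stopped, player $n$ chooses $z\in[K]$ and the game ends.

Players $1,\dots,2d$ observe only their own earlier moves, and player $n$ observes nothing. The game has perfect recall.

A profile can separate the two events of a pair only in its first stopping round. This reproduces the scarcity that §5.1 imposes through the restricted set.

## 6 Conclusions and Future Work

In the small-error regime, the value of chance observations is bounded by a function of the chance probabilities alone, and the worst case is $\Theta(B\sqrt{K\log K})$. Any further advantage of TE-EGTA over NF-EGTA can be recovered by regression with a suitable design.

We have not addressed fixed accuracy, where sufficiently rare leaves can be ignored, or the efficient computation of the designs. Theorem 3 also leaves open the exact dependence on the number of players when all pure profiles are allowed.

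## Appendix A: Omitted Proofs

We use four standard facts [1, 12] about centered Gaussian vectors $Z,Z'\in\mathbb R^k$.

- **(G1) Anderson's inequality.** If $\operatorname{Cov}Z\preceq\operatorname{Cov}Z'$, then $\Pr(\|Z'+v\|_\infty\le a)\le\Pr(\|Z\|_\infty\le a)$ for all $v,a$. In particular, $\mathbb E\|Z\|_\infty\le\mathbb E\|Z'\|_\infty$.
- **(G2)** If all variances are at most $\sigma^2$, then $\mathbb E\|Z\|_\infty\le\sigma\sqrt{2\log 2k}$.
- **(G3) Sudakov's inequality.** If $\operatorname{Var}(Z_i-Z_j)\ge\delta^2$ for all $i\ne j$, then $\mathbb E\max_iZ_i\gtrsim\delta\sqrt{\log k}$.
- **(G4)** If $\Pr(\|Z\|_\infty\le a)\ge1/2$, then $\mathbb E\|Z\|_\infty\lesssim a$.

### A.1 Proofs for Section 3

**Proof of Proposition 1.** Taking $\phi=r$ in (1) gives $\operatorname{Var}Z_S\ge1$, so $w_R\gtrsim1$.

*Upper bound.* Choose $\nu$ with $w_R(\nu)\le2w_R$ and write $M=M_R(\nu)$. Draw $S_1,\dots,S_N$ independently from $\nu$, observe $(\alpha_i,Y_i)$, and set

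$$\hat\theta=M^\dagger\frac1N\sum_i\frac{x_{S_i,\alpha_i}Y_i}{p_{\alpha_i}},\qquad \hat U(S)=\langle x_S,\hat\theta\rangle .$$

A block $\alpha$ that meets $S$ occurs with probability $p_\alpha$. Moreover, $\mathbb E[Y\mid S,\alpha]=\langle x_{S,\alpha},\theta\rangle/p_\alpha$ and $\mathbb E[Y^2\mid S,\alpha]\le2$. Each summand therefore has mean $M\theta$ and second moment $\preceq2M$. So $\sqrt N(\hat U-U)$ is a normalized sum of independent centered vectors, with covariance $\preceq2\operatorname{Cov}Z$. The third moments of these vectors are bounded uniformly in $u$.

Given any sequence of utility vectors with $N\to\infty$, pass to a subsequence on which the covariances converge. Lyapunov's central limit theorem, (G1), and Markov's inequality then give

$$\limsup_{N\to\infty}\ \sup_u\Pr\big(\sqrt N\|\hat U-U\|_\infty\ge8w_R(\nu)\big)\le\sqrt2/8<1/5.\tag{3}$$

This proves the upper bound.

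The procedure uses $r$ only through the numbers $p_\alpha$. Replace them, in both $M$ and $\hat\theta$, by any $\hat p_\alpha\in[p_\alpha/2,2p_\alpha]$. The payoff estimates remain unbiased, and the covariance bounds and widths change by constant factors. A pilot sample whose size is independent of $\varepsilon$ provides such values with probability $0.99$.

*Lower bound.* Let $N=\max\{N_R(\varepsilon),\lceil1/\varepsilon\rceil\}$, and take a successful procedure with $N$ runs. Since $w_R\gtrsim1$, it suffices to show $\varepsilon^2N\gtrsim w_R^2$ for small $\varepsilon$.

Give $\theta$ the Gaussian prior on $V$ with covariance $N^{-2/3}I$. With probability $1-o(1)$, the utilities $u(t)=\theta_t/r(t)$ satisfy $\|u\|_\infty\le N^{-0.3}$.

Given $S$ and $\alpha$, the payoff is a Gaussian mixture with mean $\bar u=\langle x_{S,\alpha},\theta\rangle/p_\alpha$. Consider the ideal experiment that returns a sample of $\mathcal N(\bar u,1)$ instead. The $\chi^2$-divergence of the mixture from this Gaussian is $\mathbb E e^{vv'}-1$, where $v,v'$ are independent copies of $u(t)-\bar u$. On the event above, $|vv'|\le4N^{-0.6}$. Since $\mathbb E vv'=0$, the divergence is at most $16N^{-1.2}$ for large $N$.

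Relative entropy is bounded by $\chi^2$-divergence. By the chain rule and Pinsker's inequality, the two transcripts are thus at total variation distance $o(1)$. The procedure therefore succeeds in the ideal experiment with probability at least $3/4-o(1)$ under the prior.

In that experiment, the conditional laws of $S_i$ and $\alpha_i$ given the past do not involve $\theta$. The posterior is therefore Gaussian on $V$, with precision

$$H=N^{2/3}I+\sum_i x_{S_i,\alpha_i}x_{S_i,\alpha_i}^\top/p_{\alpha_i}^2 .$$

Let $\hat\nu$ be the empirical distribution of the $S_i$. The last sum differs from $NM_R(\hat\nu)$ by a martingale with bounded increments, hence by $O_P(\sqrt N)$ uniformly over procedures.

Let $\nu_0$ be uniform on $\mathcal S$, and put $\nu=(\hat\nu+\nu_0)/2$. Since $M_R(\nu_0)$ is positive definite on $V$, we have $H\preceq2NM_R(\nu)$ with probability $1-o(1)$. On this event, (G1) bounds the posterior probability of success by $\Pr(\|Z\|_\infty\le\varepsilon\sqrt{2N})$, where $Z$ is the process of the design $\nu$. This probability must be at least $1/2$ for some design. By (G4), $w_R\lesssim\varepsilon\sqrt N$. ∎

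**Proof of Proposition 2.** Let $m_h$ count the visits to node $h$, and let $q_h=\mathbb E m_h/N$, so that $q_t=r(t)\mu(t)$. For an edge from $h$ to $h'$, put

$$D_{h'}=m_{h'}/q_{h'}-m_h/q_h .$$

On a chance edge, the ratio of the estimated to the true probability is $1+D_{h'}q_h/m_h=1+D_{h'}/N+O_P(1/N)$. Let $C_t$ be the sum of $D$ over the chance edges above $t$, and let $\eta_t$ be the total payoff noise observed at $t$. Uniformly in $u$,

$$\hat U(S)-U(S)=\frac1N\sum_{t\in S}\Big(\frac{r(t)\eta_t}{q_t}+\theta_tC_t\Big)+O_P(1/N).$$

The $\eta_t$ are uncorrelated with each other and with all visit counts. The vector $(r(t)\eta_t/q_t)_t$ has covariance $N\operatorname{diag}(r/\mu)$.

Suppose first that profiles are drawn independently. A run's contribution to $D_{h'}$ vanishes unless it reaches $h$, and has mean zero given that it does. Hence the variables $D$ on edges leaving different nodes are uncorrelated. In particular, $(C_t)$ is uncorrelated with the corresponding vector of sums over player edges. The two vectors add up to $(m_t/q_t-N)_t$, whose covariance is $\preceq N\operatorname{diag}(1/q_t)$. Since $|\theta_t|\le r(t)$,

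$$\operatorname{Cov}\big((\theta_tC_t)_t\big)\preceq N\operatorname{diag}(r/\mu).$$

With a fixed allocation, contributions on chance edges still have conditional mean zero. Their covariances depend on the allocation only through the expected visit counts, so the same bound holds.

In both cases, the leading term of $\sqrt N(\hat U-U)$ is a normalized sum over independent runs, with covariance $\preceq2\operatorname{Cov}Z$. The argument for (3) completes the proof. ∎

### A.2 Proofs for Section 4: The Upper Bound

Fix any design $\nu$ for the full report. Let $\mu$ and $Z$ be as in (2), and write $w=w_F(\nu)$ and $\ell=\log(1+|T|)$. The first lemma is a weighted analogue of the dimension lower bound on Gaussian width in [13].

**Lemma 1.** $w^2\gtrsim\Lambda\log2\Lambda$.

*Proof.* For $L\subseteq T$, the average of $\sum_{t\in S\cap L}r(t)/\mu(t)$ over $S\sim\nu$ is $r(L)$. Some $S$ therefore attains at least this value. Taking $L=T$ gives $w^2\gtrsim\Lambda$, which settles the case $\Lambda\le4$.

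Otherwise, choose $S_1,\dots,S_{\lceil\Lambda/2\rceil}$ successively, applying this observation at step $i$ to $L=T\setminus\bigcup_{j<i}S_j$. Here $r(L)\ge\Lambda-(i-1)\ge\Lambda/2$. Thus $\operatorname{Var}(Z_{S_i}-Z_{S_j})\ge\Lambda/2$ for all $j<i$, and (G3) applies. ∎

The next lemma adapts the argument of Kiefer and Wolfowitz [9] to differences of profiles.

**Lemma 2.** *Let $L\subseteq T$. Let $\mathcal Y$ consist of the vectors $x_S-x_{S'}$ that vanish outside $L$, where $S\in\mathcal S$ and $S'\in\mathcal S\cup\{\emptyset\}$. Some distribution $\lambda$ on $\mathcal S$ satisfies*

$$\langle y,\phi\rangle^2\le4B\,r(L)\,\phi^\top M_R(\lambda)\phi\qquad\text{for all }y\in\mathcal Y\text{ and all }\phi .$$

*Proof.* Let $y_\alpha$ be the restriction of $y$ to $\alpha$, and let $V_\alpha=\operatorname{span}\{y_\alpha:y\in\mathcal Y\}$. Omit blocks with $V_\alpha=\{0\}$. For a distribution $\xi$ on $\mathcal Y$, regard $Q_\alpha=\mathbb E_\xi\, y_\alpha y_\alpha^\top$ as an operator on $V_\alpha$.

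Choose $\xi$ to maximize $\sum_\alpha p_\alpha\log\det Q_\alpha$. The uniform distribution has a finite value, so every $Q_\alpha$ is invertible at the maximum. The derivative toward the point mass at any $y$ is nonpositive, which gives

$$\sum_\alpha p_\alpha\,y_\alpha^\top Q_\alpha^{-1}y_\alpha\le\sum_\alpha p_\alpha\dim V_\alpha\le\sum_\alpha p_\alpha|L\cap\alpha|\le B\,r(L).$$

By Cauchy–Schwarz,

$$\langle y,\phi\rangle^2\le B\,r(L)\ \mathbb E_{y'\sim\xi}\sum_\alpha\langle y'_\alpha,\phi\rangle^2/p_\alpha .$$

To sample from $\lambda$, draw $y'=x_S-x_{S'}$ from $\xi$ and choose $S$ or $S'$ by a fair coin, using $S$ if $S'=\emptyset$. Since $(a-b)^2\le2a^2+2b^2$, the expectation above is at most $4\phi^\top M_R(\lambda)\phi$. ∎

**Lemma 3.** *If $r(t)/\mu(t)\ge v>0$ on $O\subseteq T$, then*

$$\log|\{S\cap O:S\in\mathcal S\}|\lesssim w\sqrt{\ell/v}.$$

*Proof.* For $\rho>0$, take a maximal family of the sets $S\cap O$ with pairwise Hamming distances greater than $\rho$. The corresponding profiles satisfy $\operatorname{Var}(Z_S-Z_{S'})\ge\rho v$. By (G3), the logarithm of the family's size is $\lesssim w^2/(\rho v)$.

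The Hamming balls of radius $\rho$ around this family cover all the sets $S\cap O$, and each ball has at most $(1+|T|)^\rho$ members. The logarithm of the total is therefore $\lesssim w^2/(\rho v)+\rho\ell$. Take $\rho=w/\sqrt{v\ell}$. ∎

**Proof of Theorem 1.** By Proposition 1, it suffices to show $w_R^2\lesssim B\sqrt{K\log2K}\,w^2$, since $\nu$ was arbitrary.

*Levels.* Let $L_0=T$, and let $L_j=\{t:\mu(t)>2^j/\Lambda\}$ for $j\ge1$. These sets decrease, and (2) gives $r(L_j)\le2^{-j}\Lambda$. Choose $j_*\ge1$ with $L_{j_*}=\emptyset$.

Put $S^{(0)}=\emptyset$. For $j\ge1$, choose a representative $S^{(j)}\in\mathcal S$ that agrees with $S$ outside $L_j$ and depends only on $S\setminus L_j$. Then $S^{(j_*)}=S$, so

$$x_S=\sum_{j=0}^{j_*-1}y_j(S),\qquad y_j(S)=x_{S^{(j+1)}}-x_{S^{(j)}} .$$

The vector $y_j(S)$ vanishes outside $L_j$ and is determined by $S\setminus L_{j+1}$.

*Counting increments.* Let $k_j$ be the number of values of $y_j$. Outside $L_{j+1}$ we have $r(t)/\mu(t)\ge\Lambda/(2^{j+1}K)$. Lemma 3 gives

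$$\log2k_j\lesssim2^{j/2}\,w\sqrt{K\ell/\Lambda}.\tag{4}$$

The term $\log2$ is absorbed because the right side is $\gtrsim1$ by Lemma 1.

*Choosing the design.* Let $\lambda_j$ be given by Lemma 2 for $L_j$. Mix these distributions with weights $2^{-j/4}/8$, whose sum is less than 1, and spread the remaining mass uniformly. Let $X'$ be the Gaussian vector of this design under $R$. By (1),

$$\operatorname{Var}\langle y_j(S),X'\rangle\le32\,B\Lambda\,2^{-3j/4}.\tag{5}$$

*Summing.* Apply (G2) at each level, using (4) and (5):

$$w_R\le\sum_j\mathbb E\max_S|\langle y_j(S),X'\rangle|\lesssim\Big(Bw\sqrt{K\Lambda\ell}\Big)^{1/2}\sum_{j\ge0}2^{-j/8}.$$

Hence $w_R^2\lesssim Bw\sqrt{K\Lambda\ell}$. Since $|T|\le K\Lambda$, we have $\ell\le\log(2K\Lambda)\le3\log(2K)\log(2\Lambda)$. Lemma 1 now gives $\Lambda\ell\lesssim w^2\log2K$, and the claim follows. ∎

### A.3 Proofs for Sections 4 and 5: The Lower Bounds

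**Proof of Theorem 2.** Use the game of §5.1. Write pair $i$ as $(e_i,e_i')$, and let $\mathbf 1_t$ be the unit vector of leaf $t$. Define

$$y_i=\mathbf 1_{(e_i,1)}-\mathbf 1_{(e_i,0)},\qquad \phi_i=\mathbf 1_{(e_i,1)}-\mathbf 1_{(e_i',1)} .$$

A strategy that selects the set $J$ of pairs has vector $x^0+\sum_{i\in J}y_i$. Here $x^0$ is the indicator of $K$ leaves and depends only on the side.

*Full report.* Under the uniform design, $\mu(t)\ge\frac12(1-\frac1k)\ge\frac14$ for every $t\in T$. The coordinates of $X$ are independent, with variances at most $4/K$. So $\langle x^0,X\rangle$ has variance at most 4, and each $\langle y_i,X\rangle$ has variance at most $8/K$. Applying (G2) to each of the $2d$ groups gives

$$w_F(\text{uniform})\lesssim1+d\sqrt{\log(2k)/K}\lesssim1 .$$

Proposition 2 proves part 1.

*Partial report.* Fix any design $\nu$, with Gaussian vector $X$ under $R$. Let $\nu(i)$ be the probability that the strategy selects pair $i$. Every other strategy takes the same action at $e_i$ and $e_i'$, and these events lie in one block. Therefore

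$$\phi_i^\top M_R(\nu)\phi_i=A\,\nu(i).$$

Within a group, the numbers $\nu(i)$ sum to at most 1. So at least $k/2$ of its pairs have $\nu(i)\le2/k$.

For two such pairs $i\ne i'$ in one group, $y_i-y_{i'}$ is a difference of profile vectors and lies in $V$. Its inner product with $\phi_i$ is 1. By (1),

$$\operatorname{Var}\langle y_i-y_{i'},X\rangle\ge k/(2A).$$

Now fix a side. The choices in its $d$ groups can be maximized separately, and $\langle x^0,X\rangle$ has mean zero. By (G3),

$$w_R(\nu)\ge\sum_{\text{groups}}\mathbb E\max_{i\in\text{group}}\langle y_i,X\rangle\gtrsim d\sqrt{(k/A)\log k}.$$

Since $dk/A\asymp B$, we obtain $w_R^2\gtrsim Bd\log K\asymp B\sqrt{K\log K}$. Proposition 1 proves part 2. ∎

**Proof of Theorem 3.** Use the game of §5.2. Given a profile, let $b$ be the first round in which some strategy prescribes a stop, with $b=\infty$ if there is none. Let $J$ be the set of players who stop in that round, and let $z$ be player $n$'s choice. Event $(b',j)$ then ends:

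- at its $z$-leaf, if $b'<b$, or if $b'=b$ and $j\notin J$;
- with player $j$'s stop in round $b$, if $b'=b$ and $j\in J$;
- with the stop of player $\min J$ in round $b$, if $b'>b$.

So $(b,J,z)$ determines $S$. Fix one such description for each $S\in\mathcal S$.

*Full report.* Mix three distributions equally:

1. Nobody stops, and $z$ is uniform.
2. Exactly one stop is prescribed, uniformly among the $2ds\le K$ choices of player and round.
3. The profile is uniform on $\mathcal S$.

Every leaf has $\mu(t)\ge1/(3K)$, so every term in (2) has variance at most 3.

Split $Z_S$ into the contribution of the $2d$ events labeled with round $b$ and the remainder. The first part has variance at most $6d$ and at most $2^{2d}K^2$ nonzero forms. The remainder has variance at most $3K$. It is determined by $(b,\min J,z)$, so it has at most $2K^2$ forms. By (G2) and $d\le\sqrt{K\log K}$,

$$w_F^2\lesssim d(d+\log K)+K\log K\lesssim K\log K.\tag{6}$$

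*Partial report.* Fix any design $\nu$, with Gaussian vector $X$ under $R$. Some $(b,z)\in[s]\times[K]$ has probability at most $1/(sK)$ under $\nu$. For this pair, let $t_j$ be the $z$-leaf of event $(b,j)$. Let $t_j'$ be the leaf of that event at which player $j$ stops in round $b$. For $i\in[d]$, put

$$y_i=\mathbf 1_{t_{2i}}-\mathbf 1_{t'_{2i}},\qquad \phi_i=\mathbf 1_{t_{2i}}-\mathbf 1_{t_{2i-1}} .$$

The leaves $t_{2i-1}$ and $t_{2i}$ share a block. A profile with a different value of $(b,z)$ contains both or neither. Hence

$$\phi_i^\top M_R(\nu)\phi_i\le\frac{A}{sK}=\frac1{sB}.$$

Consider the profiles with this $(b,z)$ in which $J$ contains all odd players among $1,\dots,2d$. They all have $\min J=1$. Their vectors are therefore $x^0+\sum_{i\in I}y_i$, for a fixed $x^0$ and arbitrary $I\subseteq[d]$. In particular, $y_i\in V$.

Since $\langle y_i,\phi_i\rangle=1$, equation (1) gives $\operatorname{Var}\langle y_i,X\rangle\ge sB$. Maximizing over $I$,

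$$w_R(\nu)\ge\sum_{i=1}^d\mathbb E\max\{\langle y_i,X\rangle,0\}\ge d\sqrt{\frac{sB}{2\pi}} .$$

Thus $w_R^2\gtrsim Bd^2s\asymp BnK$. Together with (6) and Proposition 1, this proves the theorem. ∎
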